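\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\su}{\underline{\sigma}}
\newcommand{\so}{\overline{\sigma}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\Ws}{{\mathcal W}^{cs}}
\newcommand{\Wu}{{\mathcal W}^{u}}
\newcommand{\srb}{\mu_{\rm SRB}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Worst-case averaging of chaotic fast dynamics]{Worst-case averaging of chaotic fast dynamics with a vanishing noise of unknown intensity}
\author{Claude}
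\date{Autonomous unpublished manuscript}

\begin{abstract}
We study slow-fast systems whose fast variable follows a chaotic flow, independent of the slow variable, and is perturbed by a weak isotropic G-Brownian motion with intensity in $[\su,\so]$. For a transitive Anosov flow and a known intensity, the zero-noise limit selects the SRB measure. We show that this selection fails under the nonlinear expectation. We determine what replaces it when the flow expands its $d$ unstable directions conformally in the metric of the noise, which is automatic for $d=1$. Let $\so\to0$ and $\so/\su\to\infty$, with $\su$ not exponentially small in the scale separation. Then the worst case of every continuous path functional converges to its maximum over a differential inclusion. The admissible velocities are the averages against exactly those invariant measures whose entropy is at least $d-2$ times their Lyapunov exponent. For the same flows, a bias of order one persists for every fixed ratio $\so/\su>1$ and every Lipschitz observable whose mean depends on the invariant measure. If $\su\to0$ is taken first, we obtain the exact worst-case time average for all transitive Anosov flows with $d\le2$, bounds for $d\ge3$, and a lower bound for arbitrary smooth flows in terms of their hyperbolic measures. Geodesic flows and a bistable model forced by many chaotic modes serve as illustrations.
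\end{abstract}

\maketitle

\section{Introduction}

The unresolved variables of a climate or turbulence model are chaotic, and the noise that acts on them is weak and poorly known. The usual reason for disregarding its size is stochastic stability. When a transitive Anosov flow is perturbed by a small diffusion, the stationary law converges to the Sinai--Ruelle--Bowen (SRB) measure \cite{Kifer74}, so the averaged equation for the resolved variables retains no trace of the noise.

Bouanani, Hartmann and Kebiri \cite{BHK} proposed to describe an unknown noise intensity in the fast variables by a G-Brownian motion. They asked for the reduced model that gives the worst case of a possibly path-dependent quantity of interest (QoI). Their theorem concerns linear systems with a stable fast part, and the fast variables in their examples are of Ornstein--Uhlenbeck type. Here we take up the question for chaotic fast variables. The uncertainty in the reduced model then survives the limit of vanishing noise, and its size is governed by entropy.

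\subsection*{Stochastic stability under a sublinear expectation}

Our fast process lives on a compact manifold, does not depend on the slow variable, and has generator $g\cdot\nabla+\theta_t\Delta$. The intensity $\theta_t\in[\su,\so]$ is adapted and otherwise unknown. It cannot push the process in any direction.

Suppose that $g$ generates a transitive Anosov flow which expands its $d$ unstable directions conformally, at rate $\chi$. Let $\so\to0$, $\so/\su\to\infty$ and $\eps\log(1/\su)\to0$, where $\eps$ is the ratio of the time scales. Theorem \ref{thm:main} states that the SRB measure must then be replaced in the averaging principle by the set of invariant measures
\begin{equation}\label{intro}
\Big\{\mu\colon\ h(\mu)\ge(d-2)\int\chi\,d\mu\Big\},
\end{equation}
where $h$ is the entropy. The SRB measure is characterised by $h(\mu)=d\int\chi\,d\mu$. Ignorance of the noise intensity therefore costs exactly two unstable dimensions. For $d\le2$ every invariant measure occurs, and no selection takes place at all.

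The failure of stochastic stability does not require a large ratio. For the same flows, Theorem \ref{thm:ratio} gives a bias of order one for every fixed ratio $\so/\su>1$, unless the observable has the same mean under all invariant measures. Theorem \ref{thm:general} treats the limit in which $\su\to0$ first. It needs no conformality, and its first part needs no uniform hyperbolicity.

\subsection*{Existing work}

Averaging for G-SDE with a fixed noise range and dissipative fast dynamics was proved by Hu and Wang \cite{HW}. The limit generator is given by an ergodic control problem, as in the theory of singularly perturbed Bellman equations and controlled diffusions \cite{AB,BG}. Invariant and ergodic sublinear expectations are studied in \cite{HLWZ} and, under weaker dissipativity assumptions, in \cite{ZZ}. These works characterise the effective quantities implicitly and keep the noise range fixed.

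Zero-noise limits of chaotic systems with a prescribed noise are treated in \cite{Kifer74,CY}, and Kifer \cite{Kifer90} related principal eigenvalues of small random perturbations to topological pressure. That small \emph{directed} perturbations can stabilise periodic orbits is the idea of chaos control \cite{OGY}. The closest result known to us is that of Arapostathis, Biswas and Borkar \cite{ABB}. They determine the small-noise limit of an ergodic problem with an expensive drift control, for flows whose non-wandering set consists of finitely many equilibria. Stationary control of the variance near a stable equilibrium on the line is solved in \cite{OW}. Fabes and Kenig \cite{FK} showed that a uniformly elliptic variable diffusivity can produce singular laws, a phenomenon related to Theorem \ref{thm:ratio}. To our knowledge, the selection rule (\ref{intro}) is new.

We use several known techniques: the second moment method for hitting probabilities \cite{MP}, the covering argument of Douady and Oesterl\'e \cite{DO}, coupling of measures on unstable leaves \cite{Dol}, and the extremal shift of Krasovskii and Subbotin \cite{KS}.

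\subsection*{Outline of the article}

Section \ref{sec:slowfast} introduces the model and explains the number $d-2$. The three theorems are stated and proved in Section \ref{sec:conv}. Section \ref{sec:ex} contains two examples, and Section \ref{sec:sum} lists what remains open. Appendix \ref{app:flows} contains the facts about flows that we need, and Appendix \ref{app:diff} two estimates for diffusions.

\section{Slow-fast system}\label{sec:slowfast}

Let $M$ be a smooth closed connected Riemannian manifold of dimension $n\ge3$, isometrically embedded in a Euclidean space. Let $\Pi(x)$ be the orthogonal projection onto $T_xM$, and $\mathsf m$ the Laplacian of the embedding. Let $g$ be a smooth vector field on $M$ with flow $\phi^t$. A \emph{scenario} is a positive, locally integrable process $\theta$ that is progressively measurable for the filtration of a standard Brownian motion $W$. We consider
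\begin{subequations}\label{sys}
\begin{align}
dR^\eps_t&=f(R^\eps_t,U_{t/\eps})\,dt, & R^\eps_0&=r^0\in\R^{n_s},\\
dU_t&=\big(g(U_t)+\theta_t\mathsf m(U_t)\big)dt+\sqrt{2\theta_t}\,\Pi(U_t)\,dW_t, & U_0&=u\in M,
\end{align}
\end{subequations}
where $f$ is bounded and Lipschitz. The vector $\mathsf m$ is normal to $M$ and only keeps $U$ on the manifold. The generator of $U$ is
\[
\cL_\theta=g\cdot\nabla+\theta\Delta .
\]
For $0<\su<\so$, let $\Eh$ be the supremum of the expectations over all scenarios with values in $[\su,\so]$. By \cite{DHP}, this is the G-expectation for the driving noise $\int\sqrt\theta\,dW$. The worst-case time average of a function $\psi$ on $M$ is
\[
\Lambda(\psi)=\liminf_{t\to\infty}\frac1t\,\Eh\int_0^t\psi(U_s)\,ds .
\]
All our statements about $\Lambda$ hold for every initial point.

We write $S_t\psi=\int_0^t\psi\circ\phi^s\,ds$. The set of invariant probability measures of the flow is $\cM$, the entropy of $\phi^1$ is $h(\mu)$, and the pressure is $P(\psi)=\sup_{\mu\in\cM}(h(\mu)+\int\psi\,d\mu)$. Our first assumption is the following.
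\begin{itemize}
\item[(A)] The flow is a transitive Anosov flow, with splitting $TM=E^u\oplus\R g\oplus E^s$.
\end{itemize}
Put $d=\dim E^u$ and $E^{cs}=\R g\oplus E^s$. Let $\Ws_x(r)$ and $\Wu_x(r)$ be the closed intrinsic balls of radius $r$ about $x$ in the leaves tangent to $E^{cs}$ and $E^u$. The function
\[
\chi(x)=\min\big\{\langle\nabla_vg,v\rangle\colon v\perp E^{cs}_x,\ |v|=1\big\}
\]
is H\"older continuous. If $v^\perp$ denotes the component of $v$ orthogonal to $E^{cs}$, differentiation in $t$ gives
\begin{equation}\label{expand}
|(D\phi^t_xv)^\perp|\ge e^{S_t\chi(x)}|v^\perp|,\qquad t\ge0 .
\end{equation}
Our second assumption is conformality in the metric of the noise.
\begin{itemize}
\item[(C)] $\langle\nabla_vg,v\rangle=\chi(x)|v|^2$ for all $x\in M$ and $v\perp E^{cs}_x$.
\end{itemize}
Under (C), equality holds in (\ref{expand}), and all positive Lyapunov exponents of an ergodic measure $\mu$ equal $\int\chi\,d\mu$. If $d=1$, then (C) holds for every metric.

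\subsection{Goal-oriented uncertainty quantification}

Assume (A). If $\theta$ is constant and we let first $\eps\to0$ and then $\theta\to0$, the slow process converges to the solution of
\begin{equation}\label{classical}
\dot r=\int f(r,\cdot)\,d\srb .
\end{equation}

The following heuristic, which is not used in the proofs, shows why the worst case is different. Consider the linear model $dU=\lambda U\,dt+\sqrt{2\theta}\,dW$ in $\R^d$, with $\lambda>0$ and $\su=0$. The process $e^{-\lambda t}U_t$ is a Brownian motion whose clock is set by $\theta$. Switching off the noise stops this Brownian motion, and the expansion then magnifies the digits of the stopping point one after another. In a chaotic system, these digits determine the future statistics. Brownian motion hits compact sets of dimension larger than $d-2$ and misses those of smaller dimension. For a conformal flow, the points with the statistics of an ergodic measure $\mu$ have dimension $h(\mu)/\int\chi\,d\mu$ in the unstable direction. This suggests (\ref{intro}). Which of these measures is the worst one depends on the QoI.

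\section{Convergence of the quantity of interest}\label{sec:conv}

Constants $c,C>0$ may change from line to line. They do not depend on $\eps,\su,\so$ or the base point in $M$ unless we say so.

\subsection*{The reduced model}

Under (A), define
\[
\cM_*=\Big\{\mu\in\cM\colon h(\mu)\ge(d-2)^+\!\int\chi\,d\mu\Big\},\qquad
\Lambda_*(\psi)=\max_{\mu\in\cM_*}\int\psi\,d\mu .
\]
The set $\cM_*$ is convex and compact. By Lemma \ref{lem:thermo}, for Lipschitz $\psi$,
\begin{equation}\label{dual}
\Lambda_*(\psi)=\inf_{\beta>0}\frac1\beta\,P\big(\beta\psi-(d-2)^+\chi\big).
\end{equation}
Let $\cR$ be the compact set of Lipschitz solutions on $[0,T]$ of
\begin{equation}\label{incl}
\dot r\in F(r):=\Big\{\int f(r,\cdot)\,d\mu\colon\mu\in\cM_*\Big\},\qquad r(0)=r^0 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm(A)} and {\rm(C)}, and let $\varphi\colon C([0,T];\R^{n_s})\to\R$ be continuous. If
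\begin{equation}\label{regime}
\eps\to0,\qquad \so\to0,\qquad \so/\su\to\infty,\qquad \eps\log(1/\su)\to0,
\end{equation}
then, uniformly in $u\in M$,
\[
\Eh\big(\varphi(R^\eps)\big)\longrightarrow\max_{r\in\cR}\varphi(r).
\]
Moreover, $\Lambda(\psi)\to\Lambda_*(\psi)$ for every Lipschitz $\psi$ as $\so\to0$ and $\so/\su\to\infty$.
\end{theorem}

The theorem rests on two estimates, which are proved in the next two subsections.

\begin{proposition}\label{prop:up}
Assume {\rm(A)}. For every continuous $\psi$ and $\eta>0$ there is a constant $C$ with the following property. For each $\su\in(0,1]$ there is $\Phi\in C^2(M)$ with $1\le\Phi\le C\su^{-d/2}$ and
\[
(\cL_\theta+\psi)\Phi\le\big(P(\psi-(d-2)^+\chi)+\eta+C\theta\big)\Phi\qquad\text{for all }\theta\ge\su .
\]
\end{proposition}

\begin{proposition}\label{prop:low}
Assume {\rm(A)} and {\rm(C)}. For every Lipschitz $\psi$ and $\eta>0$ there are $\sigma_0,\kappa,C$ with the following property. If $\kappa\su\le\so\le\sigma_0$, then for each $u$ there is a scenario with values in $\{\su,\so\}$ such that
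\[
\E\int_0^t\psi(U_s)\,ds\ge t\big(\Lambda_*(\psi)-\eta\big)-C\log(1/\so)\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given a Lipschitz $\psi$ and $\eta>0$, choose $\beta$ that attains the infimum in (\ref{dual}) up to $\eta$. Apply Proposition \ref{prop:up} to $\beta\psi$ and $\beta\eta$. By It\^o's formula, the product of $\Phi(U_t)$ and the exponential below is a positive supermartingale. Hence, for every scenario $\theta\ge\su$,
\begin{equation}\label{expmom}
\E\exp\int_s^t\Big(\beta\big(\psi(U_v)-\Lambda_*(\psi)-2\eta\big)-C\theta_v\Big)dv\le C\su^{-d/2}.
\end{equation}
Jensen's inequality gives
\begin{equation}\label{Lup}
\Lambda(\psi)\le\Lambda_*(\psi)+2\eta+C\so/\beta .
\end{equation}
Together with Proposition \ref{prop:low}, this proves the last assertion.

The support function of $F(r)$ is $H(r,p)=\Lambda_*(p\cdot f(r,\cdot))$. It satisfies $|H(r,p)-H(r',p)|\le C|p||r-r'|$. All paths of $R^\eps$ lie in one compact set of uniformly Lipschitz paths.

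\emph{Upper bound.} Take any sequence of parameters satisfying (\ref{regime}), with arbitrary initial points and scenarios, along which $R^\eps$ converges in law to some $R$. We have $\eps\int_0^{T/\eps}\theta_v\,dv\to0$ and $\eps\log(1/\su)\to0$. So (\ref{expmom}) and Markov's inequality show that the positive part of
\[
\int_s^t\psi(U_{v/\eps})\,dv-(t-s)\Lambda_*(\psi)
\]
tends to zero in probability. With $\psi=p\cdot f(r,\cdot)$ we obtain
\[
p\cdot(R_t-R_s)\le(t-s)H(r,p)+C|p|\int_s^t|R_v-r|\,dv
\]
almost surely, first for rational and then for all $s<t$, $r$ and $p$. Take $r=R_s$ and let $t\downarrow s$. This gives $\dot R_s\in F(R_s)$ for almost every $s$, so $R\in\cR$ almost surely.

\emph{Lower bound.} Fix $\bar r\in\cR$, a step size $\delta$ that divides $T$, and $\eta>0$. Put $e_k=\bar r(k\delta)-R^\eps_{k\delta}$. The functions $e_k\cdot f(R^\eps_{k\delta},\cdot)$ range over a fixed compact family of Lipschitz functions. Choose a finite $\eta$-net of this family for the supremum norm. During the slow time interval $[k\delta,(k+1)\delta]$, use the scenario of Proposition \ref{prop:low} for the nearest element of the net. If $\E_k$ is the conditional expectation at the start of this interval, then
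\begin{align*}
\E_k\big[e_k\cdot(R^\eps_{(k+1)\delta}-R^\eps_{k\delta})\big]&\ge\delta H(R^\eps_{k\delta},e_k)-3\eta\delta-C\delta^2-o(1),\\
e_k\cdot\big(\bar r((k+1)\delta)-\bar r(k\delta)\big)&\le\delta H(R^\eps_{k\delta},e_k)+C\delta|e_k|^2+C\delta^2 .
\end{align*}
Here $C$ depends only on $f$ and $T$. It follows that
\[
\E|e_{k+1}|^2\le(1+C\delta)\,\E|e_k|^2+C\delta(\delta+\eta)+o(1),
\]
so $\max_k\E|e_k|^2\le C(\delta+\eta)+o(1)$. The paths are uniformly Lipschitz, and $\delta,\eta$ are arbitrary. Hence there are scenarios for which $R^\eps\to\bar r$ uniformly, in probability.
\end{proof}

\begin{remark}\label{rem:unb}
Unbounded parameter sets are mentioned as an open direction in \cite[Sec.~5]{BHK}. The proof above uses only two-valued scenarios for the lower bound. For the upper bound it uses only that $\theta\ge\su$ and that $\eps\int_0^{T/\eps}\theta_v\,dv\to0$ in probability. The limit of $\Eh(\varphi(R^\eps))$ is therefore unchanged if the constraint $\theta\le\so$ is relaxed to the budget $\E\int_0^{T/\eps}\theta_v\,dv\le\so T/\eps$.
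\end{remark}

\subsection*{A supersolution built from stable leaves}

A weak stable leaf has codimension $d$. For $0<a<d-2$, the power $-a$ of the distance to the leaf is superharmonic near it, so no choice of $\theta$ increases this function on average. The flow damps it at rate $a\chi$. We obtain $\Phi$ by summing such functions.

\begin{proof}[Proof of Proposition \ref{prop:up}]
Write $\hat P=P(\psi-(d-2)^+\chi)+\eta$. Put $a=0$ if $d\le2$. Otherwise take $a\in(0,d-2)$ close to $d-2$. Then there is a smooth function $\omega$ with
\begin{equation}\label{omega}
\omega\ge\psi-a\chi+\eta/4-\hat P,\qquad P(\omega)<0 .
\end{equation}

\emph{Step 1: one leaf.} Let $D$ be a compact embedded disc in a weak stable leaf. Put $q=\dist(\cdot,D)^2$ and $k=(q+s)^{-a/2}$, where $s=c_0\su$ and $c_0$ is a small constant. In a thin tube around the interior of $D$, the function $q$ is smooth, and as $q\to0$,
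\[
|\nabla q|^2=4q,\qquad \Delta q=2d+o(1),\qquad g\cdot\nabla q\ge(2\chi-o(1))\,q .
\]
The last relation holds because $g$ is tangent to $D$, so that $g\cdot\nabla q=2\langle\nabla_vg,v\rangle+O(|v|^3)$ at the point with normal coordinate $v$. In a sufficiently thin tube, whose width does not depend on $s$, we get $|\nabla k|^2\le a^2k^2/(q+s)$ and
\begin{align*}
\Delta k&=\frac{ak}{q+s}\Big(\frac{(a+2)q}{q+s}-\frac{\Delta q}2\Big)\le-\frac{d-2-a}2\,\frac{ak}{q+s},\\
g\cdot\nabla k&\le\Big(\frac\eta4-a\chi\Big)k+\|\chi\|_\infty\,s\,\frac{ak}{q+s}.
\end{align*}
If $c_0$ is small, then for all $\theta\ge\su$,
\[
\cL_\theta k\le(\eta/4-a\chi)k-c\,\theta|\nabla k|^2/k .
\]
For $a=0$ this is trivial. Let $z$ be smooth and supported in the tube. Young's inequality absorbs the cross term $4\theta z\nabla z\cdot\nabla k$, and we obtain
\begin{equation}\label{oneleaf}
\cL_\theta(z^2k)\le k\,g\cdot\nabla(z^2)+(\eta/4-a\chi)z^2k+C\theta\|z\|_{C^2}^2\,k .
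\end{equation}

\emph{Step 2: transport.} Fix $r_0$ so small that two points at leaf distance at most $8r_0$ are at distance at least half their leaf distance in $M$. We shall choose first $T_0$ large and then $\rho$ small, independently of $\su$. For $x\in M$ put
\[
\Psi_x(y)=\big(\dist(y,\Ws_x(r_0))^2+s\big)^{-a/2}\,\mathbf 1_{\{\dist(y,\Ws_x(r_0))\le\rho\}} .
\]
Let $\zeta_x\colon M\to[0,1]$ be smooth, equal to $1$ within distance $2\rho$ of $\Ws_x(r_0)$ and to $0$ beyond distance $3\rho$, with $C^2$ norm bounded uniformly in $x$. For $0\le t\le T_0$, let $k_{x,t}$ be the function of Step 1 for the disc $D_{x,t}=\phi^{-t}\Ws_x(2r_0)$. Set
\[
z_t=(\zeta_x\circ\phi^t)\,e^{S_t\omega/2},\qquad \Phi_{x,t}=z_t^2\,k_{x,t}.
\]
For fixed $T_0$, the discs $D_{x,t}$ are uniformly embedded. So for small $\rho$ the support of $z_t$ lies in the tube of Step 1, away from the boundary of $D_{x,t}$. There $k_{x,t}$ is locally independent of $t$, because the leaf is invariant under the flow. Since $\partial_t(z_t^2)=g\cdot\nabla(z_t^2)+\omega z_t^2$, relations (\ref{omega}) and (\ref{oneleaf}) give
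\begin{equation}\label{transport}
(\cL_\theta+\psi-\hat P)\Phi_{x,t}\le\partial_t\Phi_{x,t}+C\theta\,k_{x,t}.
\end{equation}

Let $E_0$ be a finite $\rho$-net of $M$. Let $E(x)$ be the union of $E_0$ and an $r_0$-net of $\bigcup_{t\le T_0}D_{x,t}$ for the leaf metric. We can arrange that $\#E(x)\le J$, with $J$ independent of $x$. Then
\begin{equation}\label{dom1}
k_{x,t}\le\sum_{x'\in E(x)}\Psi_{x'} .
\end{equation}
Indeed, points within distance $\rho$ of $D_{x,t}$ are handled by the net in the leaf, and all other points by $E_0$.

Next let $\{y_j\}$ be a maximal $r_0$-separated subset of $D_{x,T_0}$ for the leaf metric. The backward flow contracts $TM/E^{cs}$ exponentially. So the support of $z_{T_0}$ lies within distance $Ce^{-cT_0}\rho+C_{T_0}\rho^2\le\rho$ of $D_{x,T_0}$. For small $\rho$, the function $S_{T_0}\omega$ varies by at most $1$ over distance $\rho$. By (F1) of Appendix \ref{app:flows}, it varies on $\Ws_{y_j}(r_0)$ by at most a constant $C_0$ that is independent of $T_0$. Hence
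\begin{equation}\label{dom2}
\Phi_{x,T_0}\le\sum_jb_j\Psi_{y_j},\qquad b_j=e^{C_0+1+S_{T_0}\omega(y_j)} .
\end{equation}
The leaf distance between the orbits of two points $y_j$ is at least $r_0$ at time $0$ and at most $4r_0$ at time $T_0$. At some time it lies in $[r_0,4r_0]$, so the set $\{y_j\}$ is $(T_0,r_0/2)$-separated. As $P(\omega)<0$, (F3) allows us to choose $T_0$ such that $\sum_jb_j\le1/2$ for all $x$.

Put $\Phi_x=\int_0^{T_0}\Phi_{x,t}\,dt$. We have $\Phi_{x,0}\ge\Psi_x$. For small $t$ we also have $\Phi_{x,t}\ge c\Psi_x$, since $\zeta_x\circ\phi^t=1$ on the support of $\Psi_x$ and $\Ws_x(r_0)\subset D_{x,t}$. Thus $\Phi_x\ge c\Psi_x$. Integrating (\ref{transport}) and using (\ref{dom1}) and (\ref{dom2}) yields
\begin{equation}\label{branch}
(\cL_\theta+\psi-\hat P)\Phi_x\le-\Psi_x+\sum_jb_j\Psi_{y_j}+C\theta\sum_{x'\in E(x)}\Psi_{x'} .
\end{equation}

\emph{Step 3: summation.} The kernel
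\[
Q(x,\cdot)=\sum_jb_j\delta_{y_j}+\frac1{4J}\sum_{x'\in E(x)}\delta_{x'}
\]
has mass at most $3/4$. Let $\pi_0$ be the counting measure on $E_0$, and put $\pi=\sum_{i\ge0}\pi_0Q^i$. This is a finite measure carried by a countable set, and $\pi Q\le\pi$. The series $\Phi=\int\Phi_x\,\pi(dx)$ converges in $C^2$. Integrate (\ref{branch}) against $\pi$. The first two terms on the right have a nonpositive sum, and the third is at most
\[
4JC\theta\int\Psi_x\,\pi(dx)\le C'\theta\,\Phi .
\]
Finally, $\Phi\ge c\sum_{x\in E_0}\Psi_x\ge c'$ and $\Phi\le Cs^{-a/2}$. Dividing $\Phi$ by $c'$ completes the proof.
\end{proof}

\subsection*{Worst-case scenarios}

A perturbation of size $e^{-N}$ becomes visible only after a time of order $N$, during which more noise arrives. To account for this delay, we credit a scenario immediately with the part of the future that it has already determined.

Assume (A) and (C), and let $\psi$ be Lipschitz. For large $t_0$, the H\"older function $\chi_1=t_0^{-1}S_{t_0}\chi$ is positive, and $A_t:=S_t\chi_1=S_t\chi+O(1)$. For real $N\ge0$ define the time $\tau_N(x)$ and the \emph{forecast} $V_N(x)$ by
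\[
A_{\tau_N(x)}(x)=N,\qquad V_N(x)=S_{\tau_N(x)}\psi(x).
\]
Directly from the definition,
\begin{equation}\label{cocycle}
V_{N+A_t(x)}(x)=S_t\psi(x)+V_N(\phi^tx),\qquad |V_N-V_{N'}|\le C|N-N'| .
\end{equation}

\begin{lemma}\label{lem:forecast}
There are $c_*,C>0$ such that, for all $N\ge0$ and $x,y\in M$:
\begin{itemize}
\item[(a)] The map $\phi^{\tau_N(x)}$ has Lipschitz constant at most $Ce^N$ on $B(x,c_*e^{-N})$. On the unit unstable disc about $\phi^{\tau_N(x)}x$, its inverse multiplies all lengths by a factor between $e^{-N}/C$ and $Ce^{-N}$.
\item[(b)] $|V_N(x)-V_N(y)|+|\tau_N(x)-\tau_N(y)|\le C\log(2+e^N\dist(x,y))$.
\item[(c)] $|V_N(x)-V_N(y)|\le C_r$ if $y\in\Ws_x(r)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (C), $\|D\phi^t_y\|\le Ce^{A_t(y)}$, and $|D\phi^t_yv|\asymp e^{A_t(y)}|v|$ for $v\in E^u_y$. Let $B=B(x,c_*e^{-N})$ and $t\le\tau=\tau_N(x)$. As long as $|A_t(y)-A_t(x)|\le1$ on $B$, the map $\phi^t$ has Lipschitz constant at most $Ce^{A_t(x)}$ on $B$. Therefore
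\[
\dist(\phi^tx,\phi^ty)\le Cc_*e^{-(\tau-t)\min\chi_1},\qquad y\in B .
\]
Since $\chi_1$ is H\"older, this improves the bound on $|A_t(y)-A_t(x)|$ to $1/2$ when $c_*$ is small. So these estimates hold up to time $\tau$. They prove the first part of (a), and they show that $\tau_N$ and $V_N$ vary by at most $C$ on $B$.

The second part of (a) holds because backward orbits in an unstable disc approach each other exponentially, so that their values of $A_\tau$ differ by $O(1)$. For (b), apply the bound just proved with the largest $N'\le N$ such that $\dist(x,y)\le c_*e^{-N'}$, or take $N'=0$ if there is none. Then use the Lipschitz continuity of $V_N$ and $\tau_N$ in $N$. Part (c) follows from (F1) applied to $\psi$ and $\chi_1$.
\end{proof}

We shall follow the process
\[
\Gamma_t=\int_0^t\psi(U_s)\,ds+V_N(U_t).
\]
Suppose that stopping times divide the time axis into cycles of length between $1/2$ and $C_1$. Suppose also that the conditional mean increment of $\Gamma$ over each cycle is at least $c_1\ge0$. Since $|V_N|\le CN$, optional stopping at the first end of a cycle after $t$ gives
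\begin{equation}\label{cycles}
\E\int_0^t\psi(U_s)\,ds\ge\frac{c_1}{C_1}\,t-C(N+C_1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:low}]
After subtracting a constant from $\psi$, we may assume that $\Lambda_*(\psi)=\eta$. Lemma \ref{lem:thermo} gives an ergodic $\mu$ with $\int\psi\,d\mu>0$ and $h(\mu)>(d-2)^+\int\chi\,d\mu$. By (C), Lemma \ref{lem:frost} applies to $\mu$. By (F1), each set $\cS(z)$ in that lemma contains $\Ws_z(2r_1)$, for some small $r_1$. So there are $b>d-2$ and a compact set $K$ with $\mu(K)>0$ such that
\begin{equation}\label{frost}
\mu\{z\in K\colon\dist(y,\Ws_z(2r_1))\le r\}\le Cr^b\qquad\text{for all }y\in M,\ r>0 .
\end{equation}
By the theorems of Birkhoff and Egorov, we can shrink $K$ so that $V_L(z)\ge cL-C$ for all $z\in K$ and $L\ge0$. We also make its diameter small. Then there is an open ball $O$ such that, for $y\in O$ and $z\in K$, the discs $\Wu_y(r_1)$ and $\Ws_z(r_1)$ meet in a single point $[y,z]$, which depends continuously on $z$.

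\emph{Step 1: targets at small scales.} We claim that for large $N$ and every $x$ there is a compact set $Z_x\subset B(x,c_*e^{-N})$, carrying a probability measure $\nu$, such that
\begin{equation}\label{target}
\nu\big(B(y',re^{-N})\big)\le Cr^{n-d+b},\qquad V_{N+L}-V_N\ge cL-C\ \text{ on }Z_x,
\end{equation}
for all $y'$, $r>0$ and $L\ge0$.

Let $x'=\phi^{\tau_N(x)}x$. By Lemma \ref{lem:forecast}(a), there is a constant $c_2$ such that
\[
\phi^{-\tau_N(x)}\Wu_{x'}(2c_2)\subset B(x,c_*e^{-N}/3).
\]
Choose $t_1$ such that, for $t'\ge t_1$, the map $\phi^{-t'}$ shrinks unstable discs of radius $r_1$ to radius at most $c_2$. By (F2), there are $t'\ge t_1$ and $y\in O\cap\phi^{t'}\Wu_{x'}(c_2)$. The same $t'$ works for all points near $x'$, so by compactness $t'$ can be chosen uniformly bounded.

Put $t=\tau_N(x)+t'$. For $z\in K$, let $D_z$ be the weak stable disc of radius $c_*e^{-N}/3$ about $\phi^{-t}[y,z]$. Then $D_z\subset B(x,c_*e^{-N})$, and $\phi^tD_z\subset\Ws_z(2r_1)$ for large $N$. Let $Z_x=\bigcup_{z\in K}D_z$. Let $\nu$ be the average, with respect to $\mu(\cdot\mid K)$, of the normalised volumes of the discs $D_z$.

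A ball of radius $re^{-N}$ contains a fraction at most $Cr^{n-d}$ of each disc. Suppose that it contains a point $y_0\in Z_x$ and meets $D_z$. Then $\dist(\phi^ty_0,\Ws_z(2r_1))\le Cr$ by Lemma \ref{lem:forecast}(a). So (\ref{frost}) gives the first part of (\ref{target}).

For $y_0\in D_z$ we have $|\tau_N(y_0)-t|\le C$. Hence $\phi^{\tau_N(y_0)}y_0$ is at bounded leaf distance from $z$. By (\ref{cocycle}) and Lemma \ref{lem:forecast}(c), $V_{N+L}(y_0)-V_N(y_0)=V_L(z)+O(1)$. This proves the claim.

\emph{Step 2: the cycle.} Define $N$ by $e^{-N}=\sqrt{\so}$, and fix a finite $e^{-N}$-net of $M$. We describe a cycle that starts at time $0$. Let $x$ be the point of the net nearest to $U_0$, and put $Y_s=\phi^{-s}U_s$. Use $\theta=\so$ until the first time $\zeta\in[1/2,1]$ at which $Y_\zeta\in Z_x$. If there is no such time, set $\zeta=1$ and end the cycle. Otherwise use $\theta=\su$ for a further time $\tau_L(U_\zeta)$. The number $L$ will be chosen below.

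While $\theta=\so$, the generator of $Y$ is $\so$ times the Laplacian of the metric pulled back by $\phi^s$. Take normal coordinates at $x$ and magnify them by $e^N$. For $s\le1$, the generator is then uniformly elliptic, with uniformly smooth coefficients, on a ball of radius $ce^N$. Extend it to $\R^n$ with the same bounds. The probability of leaving the ball before time $1$ tends to zero as $N\to\infty$. Since $n-d+b>n-2$, Lemma \ref{lem:hit} and (\ref{target}) show that $Z_x$ is hit with probability at least some $p_0>0$, which is independent of $N$ and $L$.

Lemma \ref{lem:small} and Lemma \ref{lem:forecast}(b),(c) give $\E(\Gamma_\zeta-\Gamma_0)\ge-C$. After a hit, the point $y=U_\zeta=\phi^\zeta Y_\zeta$ satisfies $V_{N+L}(y)-V_N(y)\ge cL-C$, again by Lemma \ref{lem:forecast}(c). By (\ref{cocycle}), the left-hand side is the increment that $\Gamma$ would have over the second phase without noise. By Lemma \ref{lem:small} and Lemma \ref{lem:forecast}(b), the noise changes the mean of this increment by at most $C+C_L\sqrt{\su/\so}$. The mean increment over the whole cycle is thus at least
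\[
-C+p_0\big(cL-C-C_L\kappa^{-1/2}\big),
\]
provided the bracket is positive. Choose first $L$ and then $\kappa$ so large that this expression is nonnegative. Repeating the cycle and applying (\ref{cycles}) with $c_1=0$ proves the proposition.
\end{proof}

\subsection*{Arbitrarily small relative uncertainty}

If $\so/\su$ is close to one, the noise cannot be switched off after a hit. A gain must then be collected in small amounts at every scale.

\begin{theorem}\label{thm:ratio}
Assume {\rm(A)} and {\rm(C)}, and let $\kappa>1$. Let $\psi$ be Lipschitz and such that $\mu\mapsto\int\psi\,d\mu$ is not constant on $\cM$. Then there are $c,C,\sigma_0>0$ such that, whenever $\kappa\su\le\so\le\sigma_0$,
\[
\Eh\int_0^t\psi(U_s)\,ds\ge t\Big(\int\psi\,d\srb+c\Big)-C\log(1/\so)\qquad\text{for all }t\ge0,\ u\in M .
\]
\end{theorem}

\begin{proof}
We may assume that $\int\psi\,d\srb=0$ and $\kappa\le3$. Write
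\[
[\so/\kappa,\so]=e^{-2N}[1-\eta,1+\eta],\qquad \eta=\frac{\kappa-1}{\kappa+1}\le\frac12 .
\]
We construct a cycle that starts at an arbitrary point $x$ and has mean gain at least $1$. All estimates are uniform in $x$.

\emph{Step 1: a solution of the heat equation.} Give $E^u_x$ the norm $|v^\perp|$ and identify it with $\R^d$. For $|v|\le e^{N/2}$, let $\iota(v)$ be the image of $e^{-N}v$ under the exponential map of the unstable leaf at $x$. Let $t_*=2N/\min\chi_1$. Put $w_0(v)=S_{t_*}\psi(\iota(v))$ for $|v|\le e^{N/2}$, and $w_0=0$ elsewhere. Let $w(s,\cdot)=e^{s\Delta}w_0$ on $\R^d$. Note that $|w|\le CN$. We claim that
\begin{equation}\label{caloric}
\big|w(e^{-2j},v)-V_{N+j}(\iota(v))\big|\le C\qquad\text{for real }|j|\le N/8,\ |v|\le e^{N/4}.
\end{equation}

Let $s=e^{-2j}$. Split the heat kernel centred at $v$ by a smooth lattice partition of unity into pieces supported in balls $B(v_i,c\sqrt s)$, with $c$ small. The pieces with $|v_i|>e^{N/2}/2$ contribute $o(1)$ in total. For any other piece put $\tau_i=\tau_{N+j}(\iota(v_i))\le t_*$. By Lemma \ref{lem:forecast}(b), on its support
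\[
w_0=V_{N+j}\circ\iota+O(1)+(S_{t_*-\tau_i}\psi)\circ\phi^{\tau_i}\circ\iota .
\]
By Lemma \ref{lem:forecast}(a) and bounded distortion, $\phi^{\tau_i}\circ\iota$ carries the piece to a measure on a unit unstable disc whose density has H\"older norm at most $C\exp(-|v_i-v|^2/(8s))$. By Lemma \ref{lem:mean}, the last terms therefore contribute $O(1)$ in total. By Lemma \ref{lem:forecast}(b), the Gaussian average of $V_{N+j}\circ\iota$ equals its value at $v$ up to $O(1)$. This proves (\ref{caloric}).

\emph{Step 2: a gain at every scale.} Put
\[
I(s,v)=\max_{|q|\le\eta/2}w\big((1+q)s,v\big)-w(s,v)\ge0 .
\]
We claim that there is $c_3>0$ such that, for all large $N$,
\begin{equation}\label{gain}
\big(e^{\vartheta s\Delta}I(s,\cdot)\big)(v)\ge c_3\qquad\text{if }|\log s|\le N/8,\ |v|\le e^{N/8},\ \vartheta\in[\tfrac12,\tfrac32].
\end{equation}
Otherwise the left-hand side tends to zero along a sequence of data $(N,x,s,v,\vartheta)$ with $N\to\infty$. The functions
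\[
\tilde w(s',v')=w(ss',v+\sqrt s\,v')-w(s,v)
\]
solve the heat equation. By (\ref{caloric}), (\ref{cocycle}) and Lemma \ref{lem:forecast}(b), they are bounded by $C\log(2+|v'|)$ for $s'\in[1/2,2]$ and $|v'|\le e^{N/8}$. A subsequence converges locally smoothly to a solution $w_\infty$ on $(1/2,2)\times\R^d$. For every $v'$, the function $w_\infty(\cdot,v')$ has a local maximum at $1$. Hence $w_\infty(1,\cdot)$ is harmonic. It grows at most logarithmically, so it is constant.

Now let $z_1$ be a generic point of $\srb$, and $z_2$ a generic point of an ergodic measure under which $\psi$ has nonzero mean. Then $|V_m(z_1)-V_m(z_2)|\to\infty$ as $m\to\infty$. Fix $m$, and put $N'=N-\frac12\log s$ and $y=\iota(v)$. By (F2), the unit unstable disc about $\phi^{\tau_{N'-m}(y)}y$ meets $\Ws_{z_i}(r_\infty)$ for $i=1,2$. Pull two such intersection points back to points $y_1,y_2$. They lie within leaf distance $Ce^{m-N'}$ of $y$, so they correspond to points with $|v'|\le Ce^m$. By (\ref{cocycle}) and Lemma \ref{lem:forecast},
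\[
V_{N'}(y_i)=V_{N'-m}(y)+V_m(z_i)+O(1),
\]
with a constant independent of $m$. By (\ref{caloric}), the oscillation of $w_\infty(1,\cdot)$ is at least $|V_m(z_1)-V_m(z_2)|-C$. This is a contradiction for large $m$, and (\ref{gain}) follows.

\emph{Step 3: the cycle.} Let
\[
\mathsf s(t)=\int_t^\infty e^{-2S_{t'}\chi(x)}\,dt'\asymp e^{-2A_t(x)},\qquad s_i=2^{-i}\mathsf s(0),
\]
and define $t_i$ by $\mathsf s(t_i)=s_i$. The cycle ends at time $t_J$, where $J$ is a large integer. We have $t_J\asymp J$, and $s_J\asymp e^{-2L}$ with $L=A_{t_J}(x)$. Write $\theta=e^{-2N}\vartheta$, and put
\[
\xi_t=\int_0^t\sqrt{2\vartheta_{t'}}\,(D\phi^{t'}_x)^{-1}\Pi(\phi^{t'}x)\,dW_{t'}\in T_xM .
\]
Let $v_t$ be the projection of $\xi_t$ onto $E^u_x$ along $E^{cs}_x$. By (C), its covariation is $2\vartheta_te^{-2S_t\chi(x)}dt$ times the identity.

We keep $\vartheta$ equal to a constant $\vartheta_i\in[1-\eta,1+\eta]$ on $[t_i,t_{i+1})$. The transition operator from $v_{t_i}$ to $v_{t_{i+1}}$ is then $e^{\vartheta_is_{i+1}\Delta}$. So the conditional mean of $w(s_{i+1},v_{t_{i+1}})$ is $w(\frac{1+\vartheta_i}2s_i,v_{t_i})$. Let $\vartheta_i$ be the smallest maximiser of this expression. By (\ref{caloric}) and (\ref{gain}), as $N\to\infty$ with $J$ fixed,
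\begin{equation}\label{total}
\E w(s_J,v_{t_J})=w(s_0,0)+\sum_{i<J}\E I(s_i,v_{t_i})\ge V_N(x)-C+c_3(J-1)-o(1).
\end{equation}

It remains to compare the left-hand side with $\E\Gamma_{t_J}$. Let $Y=\phi^{-t_J}U_{t_J}$. By (\ref{cocycle}) and Lemma \ref{lem:small},
\[
\E|\Gamma_{t_J}-V_{N+L}(Y)|=o(1),\qquad \E\dist\big(Y,\exp_x(e^{-N}\xi_{t_J})\big)\le C_Je^{-2N}.
\]
The event $|\xi_{t_J}|>N$ has probability at most $C_JN^{-2}$. It is negligible, since all quantities involved are $O(N)$. Outside this event, the H\"older continuity of $E^{cs}$ shows that $\exp_x(e^{-N}\xi_{t_J})$ lies within distance $o(e^{-N})$ of $\Ws_{\iota(v_{t_J})}(1)$. Lemma \ref{lem:forecast}(b),(c) and (\ref{caloric}) now give
\[
\E\Gamma_{t_J}\ge\E w(s_J,v_{t_J})-C-o(1),
\]
with $C$ independent of $J$. By (\ref{total}), we can fix $J$ such that $\E(\Gamma_{t_J}-\Gamma_0)\ge1$ for all large $N$. The construction is measurable in $x$, so the cycle can be repeated, and (\ref{cycles}) proves the theorem.
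\end{proof}

\begin{remark}
Take $f(r,u)=\psi(u)$, fix the ratio $\so/\su>1$, and let $\so\to0$ slowly enough as $\eps\to0$. Then all constant scenarios have the same limit (\ref{classical}), while $\liminf\Eh(R^\eps_T)$ exceeds it by at least $cT$. The passage from constant parameters to the nonlinear expectation suggested in \cite[Sec.~2.1]{BHK} is therefore not available for these systems.
\end{remark}

\subsection*{Flows that are not conformal}

The quantity $\Lambda(\psi)$ increases with the interval $[\su,\so]$. So the limit
\[
\Lambda_0(\psi)=\lim_{\so\to0}\,\lim_{\su\to0}\Lambda(\psi)
\]
exists for every flow. An ergodic measure is called hyperbolic if its Lyapunov exponents are nonzero, apart from the one in the direction of the flow.

\begin{theorem}\label{thm:general}
Let $\psi$ be Lipschitz.
\begin{itemize}
\item[(i)] Let $g$ be any smooth vector field, and $\mu$ a hyperbolic ergodic measure with positive exponents $\lambda_1\ge\dots\ge\lambda_d$. Suppose that $d\le1$, or that $h(\mu)>\lambda_1+\dots+\lambda_{d-2}$, where the empty sum is zero. Then $\Lambda_0(\psi)\ge\int\psi\,d\mu$.
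\item[(ii)] Under {\rm(A)} with $d\le2$, we have $\Lambda_0(\psi)=\max_{\mu\in\cM}\int\psi\,d\mu$.
\item[(iii)] Under {\rm(A)} with any $d$, if $\mu\mapsto\int\psi\,d\mu$ is not constant on $\cM$, then
\[
\int\psi\,d\srb<\Lambda_0(\psi)\le\Lambda_*(\psi).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) It suffices to show that $\int\psi\,d\mu>0$ implies $\Lambda_0(\psi)\ge0$. Take $K$, $b$ and $\cS(z)$ from Lemma \ref{lem:frost}. By Pesin's stable manifold theorem \cite{BP}, for $\mu$-almost every $z$ the set $\cS(z)$ contains a $C^1$ disc of dimension $n-d$, namely a local weak stable manifold. This disc depends measurably on $z$ and consists of generic points of $\mu$.

Shrink $K$ so that the normalised volumes $m_z$ of these discs satisfy $m_z(B(y,r))\le Cr^{n-d}$ uniformly. Then $\nu=\int_Km_z\,\mu(dz)$ satisfies $\nu(B(y,r))\le Cr^{n-d+b}$. By Egorov's theorem, there is a compact set $Z$ with $\nu(Z)>0$ on which $S_t\psi\ge ct-C$ for all $t\ge0$.

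Fix $\so$. By Lemma \ref{lem:hit} and the Markov property, the process with $\theta=\so$ hits $Z$ in mean time at most some $C_{\so}$, from every point. After the hit, use $\theta=\su$ for a time $t$, and then start again. By Lemma \ref{lem:small}, the mean integral of $\psi$ over such a cycle is at least
\[
ct-C-C_{\so}\|\psi\|_\infty-C_t\sqrt{\su}.
\]
This is positive if first $t$ is large and then $\su$ is small. At any time, the mean remaining length of the current cycle is at most $C_{\so}+t$. Optional stopping therefore gives $\Lambda(\psi)\ge0$.

(ii) The bound $\Lambda_0\le\Lambda_*$ follows from (\ref{Lup}), whose proof did not use (C). For $d\le2$ we have $\cM_*=\cM$. The measures provided by Lemma \ref{lem:thermo} have positive entropy, so (i) gives the reverse inequality.

(iii) The upper bound is again (\ref{Lup}). Let $\mu_\beta$ be the equilibrium state of $\beta\psi-J^u$, with $J^u$ as in (F4) and $\beta>0$. Comparison with $\srb$ gives
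\[
h(\mu_\beta)\ge\sum_{i\le d}\lambda_i(\mu_\beta)-2\beta\|\psi\|_\infty .
\]
The positive exponents are bounded away from zero, so (i) applies for small $\beta$. Suppose that $\int\psi\,d\mu_\beta\le\int\psi\,d\srb$. By (F4), $\srb$ is then also an equilibrium state of $\beta\psi-J^u$. By (F3), this contradicts the assumption on $\psi$.
\end{proof}

\section{Illustration}\label{sec:ex}

\subsection{Geodesic flows}

Let $M$ be the unit tangent bundle, with the Sasaki metric, of a closed $k$-dimensional manifold of curvature $-1$. The geodesic flow satisfies (A) and (C) with $d=k-1$ and $\chi=1$. Hence
\[
\cM_*=\{\mu\in\cM\colon h(\mu)\ge k-3\}.
\]
For $k=2$ and $k=3$, this set contains the measure carried by any closed geodesic. In general, entropy is affine and at most $k-1$, with equality for the Liouville measure. So the largest weight that a measure in $\cM_*$ can give to a closed geodesic is $\min\{1,2/(k-1)\}$. Surfaces of variable negative curvature have $d=1$, and Theorems \ref{thm:main} and \ref{thm:ratio} apply to them for any metric on $M$.

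\subsection{A bistable model forced by many chaotic modes}

Let $B=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ act on $\mathbb T^2$, and let $\lambda=\log\frac{3+\sqrt5}2$. Let $M$ be the suspension, with roof $1$, of $d\ge2$ copies of this map. If $a_i,b_i$ are the unstable and stable coordinates of the $i$-th copy, we use the metric
\[
ds^2+\sum_{i=1}^d\big(e^{2\lambda s}da_i^2+e^{-2\lambda s}db_i^2\big).
\]
Then (A) and (C) hold with $\chi=\lambda$. Let $x_i$ be the first torus coordinate of the $i$-th copy, and let $\varsigma$ be a smooth function with support in $(0,1)$ and integral $1$. The forcing
\[
\psi=\frac{\varsigma(s)}{\sqrt d}\sum_{i=1}^d\cos2\pi x_i
\]
has SRB mean zero.

Write $\lambda+P_0(t)$ for the pressure of $t\cos2\pi x_1$ under $B$. The iterates of $\cos2\pi x_1$ are uncorrelated and have variance $1/2$. So the convex function $P_0$ satisfies $P_0(t)=t^2/4+O(t^3)$. Pressure is additive over the copies, and (\ref{dual}) gives
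\[
\Lambda_*(\psi)=\inf_{\beta>0}\frac{2\lambda+d\,P_0(\beta/\sqrt d)}\beta\ \xrightarrow[d\to\infty]{}\ \inf_{\beta>0}\Big(\frac{2\lambda}\beta+\frac\beta4\Big)=\sqrt{2\lambda}\approx1.39 .
\]
The limit can be exchanged with the infimum because $P_0(t)/t$ is nonnegative and increasing for $t>0$. With this normalisation, the worst-case bias does not disappear as the number of modes grows.

Now let $f(r,u)=r-r^3+\gamma\psi(u)$ with $\gamma>0$ and $r^0=-1$. The slow variable stays bounded, so $f$ may be truncated. The classical reduced model (\ref{classical}) remains at $-1$ for every $\gamma$. By Theorem \ref{thm:main}, in the regime (\ref{regime}) the worst case $\Eh(R^\eps_T)$ converges to $r(T)$, where
\[
\dot r=r-r^3+\gamma\Lambda_*(\psi),\qquad r(0)=-1 .
\]
This solution eventually reaches the other well exactly when $\gamma\Lambda_*(\psi)>2/(3\sqrt3)$.

\section{Conclusions}\label{sec:sum}

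For transitive conformal Anosov flows, an arbitrarily weak noise of unknown intensity leaves an uncertainty of order one in the reduced model. When the relative range of the intensity becomes large, the worst-case reduced model is the inclusion (\ref{incl}). Its support function can be computed from the pressure of the noiseless flow.

Three restrictions remain. We have not allowed the fast dynamics to depend on the slow variable. For a bounded ratio $\so/\su$, we have shown that the bias is positive, but we have not identified its limit. For non-conformal flows with $d\ge3$, Theorem \ref{thm:general} gives only bounds, and we do not know the exact value of $\Lambda_0$.

\appendix

\section{Entropy and hyperbolic flows}\label{app:flows}

Under (A) we use the following standard facts; see \cite{BR,FH}.
\begin{itemize}
\item[(F1)] The bundles $E^u$ and $E^{cs}$ are H\"older continuous. Their leaves are smooth, have uniformly bounded geometry, vary continuously and have a local product structure. The backward flow contracts unstable leaves exponentially, with bounded distortion: the logarithm of its Jacobian is H\"older on unit discs, uniformly in time. The forward flow expands distances in weak stable leaves by at most a constant factor. For H\"older $\psi$, we have $|S_t\psi(x)-S_t\psi(y)|\le C_{\psi,r}$ whenever $y\in\Ws_x(r)$ and $t\ge0$.
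\item[(F2)] Weak stable leaves are dense, and there is $r_\infty$ such that $\Ws_z(r_\infty)$ meets $\Wu_y(1/2)$ for all $y,z$. Every unstable disc contains a point whose $\omega$-limit set is $M$. Holonomies between unstable discs along weak stable paths of bounded length are bi-H\"older and have positive H\"older Jacobians, with uniform constants.
\item[(F3)] Entropy is affine and upper semicontinuous on $\cM$. For continuous $\psi$ and $r>0$,
\[
\limsup_{t\to\infty}\frac1t\log\sup_E\sum_{y\in E}e^{S_t\psi(y)}\le P(\psi),
\]
where $E$ ranges over the $(t,r)$-separated sets. A H\"older function has a unique equilibrium state, that is, a unique maximiser in the definition of $P$, and this measure is ergodic. If two H\"older functions have the same equilibrium state, their difference has the same integral under all $\mu\in\cM$.
\item[(F4)] Let $J^u$ be the H\"older continuous rate of volume expansion on $E^u$. Then $h(\mu)\le\int J^u\,d\mu$, with equality exactly for $\srb$. In every unstable leaf, almost every point is generic for $\srb$.
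\end{itemize}

\begin{lemma}\label{lem:thermo}
Assume {\rm(A)}, and let $\psi$ be Lipschitz. Then (\ref{dual}) holds. Moreover, $\Lambda_*(\psi)$ is the supremum of $\int\psi\,d\mu$ over the ergodic measures with $h(\mu)>(d-2)^+\int\chi\,d\mu$.
\end{lemma}

\begin{proof}
Let $P_\beta$ and $\mu_\beta$ be the pressure and the equilibrium state of $\beta\psi-(d-2)^+\chi$. By (F3), $\mu_\beta$ depends continuously on $\beta$. Therefore
\[
e(\beta):=h(\mu_\beta)-(d-2)^+\!\int\chi\,d\mu_\beta=P_\beta-\beta\int\psi\,d\mu_\beta
\]
is continuous and bounded. By (F4) and (\ref{expand}), $h(\srb)>(d-2)^+\int\chi\,d\srb$, so $e(0)>0$. Let $\beta^*\in(0,\infty]$ be the first positive zero of $e$. For all $\beta>0$,
\[
\Lambda_*(\psi)\le\frac{P_\beta}\beta=\int\psi\,d\mu_\beta+\frac{e(\beta)}\beta .
\]
For $\beta<\beta^*$ we have $e(\beta)>0$, and hence $\int\psi\,d\mu_\beta\le\Lambda_*(\psi)$. Both assertions follow, because $e(\beta)/\beta\to0$ as $\beta\uparrow\beta^*$.
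\end{proof}

\begin{lemma}\label{lem:frost}
Let $g$ be any smooth vector field, and $\mu$ an ergodic measure with positive exponents $\lambda_1\ge\dots\ge\lambda_d$. Suppose that $d\le1$ or $h(\mu)>\lambda_1+\dots+\lambda_{d-2}$. Then there are $\rho>0$, $b>d-2$ and a compact set $K$ with $\mu(K)>0$ such that the sets
\[
\cS(z)=\{y\colon\dist(\phi^ty,\phi^tz)\le\rho\text{ for all }t\ge0\}
\]
satisfy $\mu\{z\in K\colon\dist(y,\cS(z))\le r\}\le Cr^b$ for all $y\in M$ and $r>0$.
\end{lemma}

\begin{proof}
For $d\le1$ take $b=0$. Otherwise put $\lambda=\lambda_{d-1}$ and $\Sigma=\sum_{i\le d-2}(\lambda_i-\lambda)$. Choose $\gamma>0$ so small that
\[
b:=\big(h(\mu)-\Sigma-2\gamma\big)/\lambda>d-2 .
\]
Let $s_i$ denote singular values, and put
\[
\omega_t(z)=\sum_{i=1}^n\big(\log s_i(D\phi^t_z)-\lambda t\big)^+ .
\]
By Oseledets' theorem, $t^{-1}\int\omega_t\,d\mu\to\Sigma$.

There is a constant $C_n$, depending only on $n$, with the following property for each $t$ and all sufficiently small $\rho$. If a set has diameter at most $r\le\rho$ and meets the closed $\rho$-ball about $z$, then its image under $\phi^t$ can be partitioned into at most $C_ne^{\omega_t(z)}$ sets of diameter at most $re^{\lambda t}$. To see this, linearise $\phi^t$ and cover the resulting ellipsoid by cubes.

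The map $\phi^t$ is ergodic for all but countably many $t$. Fix such a $t$ with $\log C_n+\int\omega_t\,d\mu<(\Sigma+\gamma)t$. Let $B_m(z)$ be the set of $z'$ with $\dist(\phi^{jt}z,\phi^{jt}z')\le3\rho$ for $0\le j\le m$. The Brin--Katok theorem \cite{BK} states that $\liminf_m-m^{-1}\log\mu(B_m(z))$ tends to $t\,h(\mu)$ as $\rho\to0$, for almost every $z$. Together with Birkhoff's theorem, it gives a small $\rho$ and a compact set $K$ of positive measure such that, for all $z\in K$ and $m\ge0$,
\[
\prod_{j<m}C_ne^{\omega_t(\phi^{jt}z)}\le Ce^{mt(\Sigma+\gamma)}=:\Theta_m,\qquad \mu(B_m(z))\le Ce^{-mt(h(\mu)-\gamma)} .
\]

Take a closed ball of diameter at most $r=\rho e^{-\lambda tm}$. Partition it $m$ times in succession, each time into as few parts as possible, so that every cell $Q$ of generation $j$ satisfies $\operatorname{diam}\phi^{jt}Q\le re^{\lambda tj}$. Consider a cell of generation $m$ that meets $\cS(z)$ for some $z\in K$. Its ancestor of generation $j$ has at most $C_ne^{\omega_t(\phi^{jt}z)}$ children. A descent that chooses children uniformly at random thus reaches the cell with probability at least $1/\Theta_m$. So there are at most $\Theta_m$ such cells.

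If $\cS(z)$ and $\cS(z')$ meet the same cell, then $z'\in B_m(z)$. Hence the points $z\in K$ for which $\cS(z)$ meets the ball have measure at most $C\Theta_me^{-mt(h(\mu)-\gamma)}\le C'r^b$. Other radii follow by monotonicity.
\end{proof}

\begin{lemma}\label{lem:mean}
Assume {\rm(A)}, and let $\psi$ be Lipschitz with $\int\psi\,d\srb=0$. For every small $\alpha>0$ there is $C$ such that
\[
\Big|\int\rho\,S_t\psi\,d\mathrm{vol}^u\Big|\le C\|\rho\|_{C^\alpha}
\]
for all $t\ge0$ and all H\"older functions $\rho$ on an unstable leaf that are supported in a unit disc.
\end{lemma}

\begin{proof}
We identify densities with measures. Let $\cD_B$ be the class of positive probability densities on entire unstable leaves whose logarithm is $\alpha$-H\"older, with constant $B$, at leaf distances up to $1$. By (F1), for large $B$ there is $t_1$ such that $\phi^t$ maps $\cD_B$ into $\cD_{B/2}$ for all $t\ge t_1$.

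Fix a smooth probability density $m_0$ with support in a very small unstable disc. By (F2), for each $y$ a holonomy carries $m_0$ to a density $m_y$ with support in $\Wu_y(1)$ and $\|m_y\|_{C^\alpha}\le C$. By (F1), $|m_y(S_t\psi)-m_0(S_t\psi)|\le C$.

Let $\rho_1\in\cD_{B/2}$, and let $\{y_i\}$ be a maximal $3$-separated set in its leaf. Then $\sum_i\rho_1(y_i)\asymp1$, and $\sum_i\rho_1(y_i)m_{y_i}/\rho_1$ has bounded H\"older norm. So for a small constant $c$,
\[
\rho_1=c\sum_i\rho_1(y_i)\,m_{y_i}+(1-\gamma)\rho_2,\qquad\rho_2\in\cD_B,\quad1>\gamma\ge\gamma_0>0 .
\]
For fixed $t$, let $\Omega$ be the supremum of $|\rho'(S_t\psi)-m_0(S_t\psi)|$ over $\rho'\in\cD_B$. It is finite. Applying the decomposition to $\rho_1=\phi^{t_1}_*\rho'$ gives
\[
\Omega\le2t_1\|\psi\|_\infty+C+(1-\gamma_0)\Omega .
\]
Hence $\Omega\le C$, uniformly in $t$.

For $t\ge t_1$ and $\rho'\in\cD_B$, it follows that $|k^{-1}\rho'(S_{kt}\psi)-m_0(S_t\psi)|\le C$ for all integers $k\ge1$. By (F4), the first term tends to zero as $k\to\infty$. Therefore $|\rho'(S_t\psi)|\le C$ for all $\rho'\in\cD_B$ and all $t\ge0$.

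Finally, let $y$ be the centre of the disc that supports $\rho$. Leaves have at most exponential volume growth. So for large $B$ the function $\rho_0=\exp(-B\dist^u(\cdot,y)/2)$ has uniformly bounded integral. For small $c$, both $\rho_0$ and $\rho_0+c\rho/\|\rho\|_{C^\alpha}$ are bounded multiples of elements of $\cD_B$. Taking their difference proves the lemma.
\end{proof}

\section{Two estimates for diffusions}\label{app:diff}

\begin{lemma}\label{lem:small}
Let $U_0=x$ and $\theta\le\sigma\le1$, and put $\Xi_t=\int_0^t\sqrt{2\theta_s}\,(D\phi^s_x)^{-1}\Pi(\phi^sx)\,dW_s$. Then, with $C_t$ locally bounded in $t$,
\[
\E\sup_{s\le t}\dist(U_s,\phi^sx)^2\le C_t\sigma,\qquad \E\dist\big(\phi^{-t}U_t,\exp_x\Xi_t\big)\le C_t\sigma .
\]
\end{lemma}

\begin{proof}
By It\^o's formula in the ambient space, $Y_s=\phi^{-s}U_s$ satisfies
\[
dY_s=\sqrt{2\theta_s}\,(D\phi^s_{Y_s})^{-1}\Pi(\phi^sY_s)\,dW_s+O(\sigma)\,ds .
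\]
Doob's inequality gives $\E\sup_{s\le t}|Y_s-x|^2\le C_t\sigma$, and hence the first bound. The It\^o isometry then gives $\E|Y_t-x-\Xi_t|\le C_t\sigma$. The second bound follows, since $\exp_x\Xi=x+\Xi+O(|\Xi|^2)$.
\end{proof}

Consider a diffusion on $\R^n$ or on $M$, for times in $[0,1]$. Suppose that its generator is uniformly elliptic and has bounded coefficients with bounded derivatives. Its transition density over a time $t$ is then bounded above and below by expressions of the form $Ct^{-n/2}\exp(-c\dist^2/t)$, with constants that depend only on these bounds \cite{Ar}.

\begin{lemma}\label{lem:hit}
Let $Y$ be such a diffusion, with $n\ge3$. Let $\nu$ be a probability measure on a compact set $Z\subset B(Y_0,C_0)$. Suppose that $\nu(B(y,r))\le C_0r^{n-2+\gamma}$ for all $y$ and $r$, where $\gamma>0$. Then $Y$ visits $Z$ during $[1/2,1]$ with probability at least $p_0>0$, where $p_0$ depends only on $C_0$, $\gamma$ and the Gaussian bounds.
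\end{lemma}

\begin{proof}
We may assume that $\gamma\le2$. Let $\nu_\delta$ be the density obtained by spreading each point mass of $\nu$ uniformly over the $\delta$-ball about it. It satisfies the same bound on balls, up to a constant factor. Put $I=\int_{1/2}^1\nu_\delta(Y_t)\,dt$. The lower Gaussian bound gives $\E I\ge c$. The Markov property and the upper bound give
\[
\E I^2\le C\,\E I\ \sup_y\int\dist(y,y')^{2-n}\nu_\delta(y')\,dy'\le C'\,\E I .
\]
So $I>0$ with probability at least $(\E I)^2/\E I^2\ge c/C'$. On this event $Y$ comes within distance $\delta$ of $Z$. Let $\delta\to0$, and use the compactness of $Z$ and the continuity of the paths.
\end{proof}

\end{document}
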